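\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\hs}{\hat s}
\newcommand{\bs}{\bar s}

\title{Minimax Queue Length Regret for Contextual Queueing Bandits:\\ An Anytime Algorithm and a Matching Lower Bound}
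\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In contextual queueing bandits, a scheduler assigns waiting jobs to $K$ servers whose success probabilities follow an unknown $d$-dimensional logistic model. Its queue length regret at round $t$ is the amount by which its expected queue exceeds that of a scheduler that knows the model. With normalized capacity slack $\eps$, the best known guarantee, due to Bae and Lee, scales as $\eps^{-9/2}d\,t^{-1/2}\log^{5/2}t$ times a factor exponential in the parameter norm. The best known lower bound scales as $\eps^{-2}\min\{d,\log K\}\,t^{-1/2}$. We close this gap. Under the same assumptions, we give an anytime algorithm, SPADE (Static Priorities And Discounted Exploration), whose regret at every round beyond a polynomial threshold is at most an absolute constant times
\[
 \frac{(1-\lambda)\,\sigma}{\eps^2}\sqrt{\frac{\lambda\,d\min\{d,\log 2K\}}{t}}.
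\]
Here $\lambda$ is the arrival rate and $\sigma^2$ is the average variance of a job's service time on its best server. The bound contains no factor of $\log t$ and no worst-case curvature constant. We also prove a lower bound of the same order for all $d,K\ge2$ and all feasible values of $(\lambda,\eps,\sigma)$. The proof combines a perturbation bound for priority queues with an exploration rule based on a discounted design matrix.
\end{abstract}

\section{Introduction}

A computing platform that routes requests to machines or language models seldom knows how well each server handles each request. It has to learn this from the attempts it makes. Every failed attempt leaves a job in the queue and delays other jobs, so learning is most expensive when the platform runs close to capacity.

Queueing bandits measure this cost by \emph{queue length regret}, the expected number of additional jobs that the learner holds at round $t$ compared with an oracle \citep{krishnasamy2021}. Contextual queueing bandits (CQB) let the service probability depend on job-server features through a logistic model. \citet{bae2026queue} introduce CQB and prove regret $\widetilde{\mathcal O}(t^{-1/4})$, and \citet{bae2026route} reach this rate without knowing the horizon. \citet{bae2026algorithm} obtain $\widetilde{\mathcal O}(t^{-1/2})$ for a known horizon. The strongest result we know of is that of \citet{bae2026wise}. Their anytime algorithm WISE needs only capacity slack $\eps>0$, and for large $t$ its regret is
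\begin{equation}\label{eq:wise}
 \mathcal O\Bigl(\kappa\,\underline p^{-4}\eps^{-9/2}\,d\,\log^{5/2}t\,\sqrt{\lambda\log(e/\lambda)/t}\Bigr).
\end{equation}
Here $\kappa$ and $1/\underline p$ are of order $e^S$, where $S$ bounds the norm of the unknown parameter. They also prove lower bounds of order $\min\{d,\log K\}\sqrt{\lambda/t}$ for constant $\eps$, and $\eps^{-2}\min\{d,\log K\}/\sqrt t$ for constant $\lambda$.

These results settle the exponent of $t$ but leave three gaps. First, the exponents of $\eps$ differ by $5/2$. Second, for a fixed number of servers, the upper bound is linear in $d$ and the lower bounds do not grow with $d$. Third, it is not known whether the factors $\log^{5/2}t$, $\sqrt{\log(e/\lambda)}$ and $\kappa\underline p^{-4}$ are necessary.

We close all three gaps. Let $L=\min\{d,\log2K\}$, and let $\sigma\le1/\underline p$ be the service time parameter defined in \eqref{eq:sigma}.
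\begin{itemize}
\item We propose SPADE and prove that its regret is $\mathcal O\bigl((1-\lambda)\sigma\eps^{-2}\sqrt{\lambda dL/t}\bigr)$ with an absolute constant (Theorem~\ref{thm:upper}). It has the same inputs and assumptions as WISE. The bound improves on \eqref{eq:wise} by a factor of order at least $\kappa\underline p^{-3}\eps^{-5/2}\sqrt{d/L}\,\log^{5/2}t$.
\item We prove that no algorithm can improve this bound by more than an absolute constant (Theorem~\ref{thm:lower}). The lower bound holds jointly in $t,d,K,\lambda,\eps$ and $\sigma$, from light to heavy traffic.
\end{itemize}
Like \eqref{eq:wise}, both results apply once $t$ exceeds a polynomial in the problem parameters. Our polynomial has large degree, and we do not claim that it is smaller than the threshold for WISE. The paper is theoretical and reports no experiments.

The upper bound rests on two ideas. First, we fix the server and the priority of each job when it arrives. Using the work integral of \citet{scully2020}, we show that the regret of such a rule is at most of order $\lambda(1-\lambda)\eps^{-2}$ times its average error on one fresh job. What remains is a learning problem that does not involve the queue. Second, we solve this problem without logarithmic loss. We follow the planner-sampler scheme of \citet{zanette2021}, but our planner forgets old contexts geometrically and trades uncertainty against estimated service time. Appendix~\ref{app:related} describes the origin of the other ingredients.

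\section{Problem Setting}\label{sec:setting}

\subsection{Queueing System and Queue Length Regret}

We use the model of \citet{bae2026wise}. There is one queue, which holds $Q(t)$ jobs at the start of round $t$, with $Q(1)=0$. If $Q(t)>0$, the learner picks a waiting job and a server $k\in[K]$. A job with context $x$ then departs with probability
\[
 p(x,k)=\mu(z(x,k)),\qquad z(x,k)=\ip{\phi(x,k)}{\theta^*},\qquad \mu(z)=(1+e^{-z})^{-1},
\]
conditionally on the past. The measurable feature map $\phi$, with values in $\R^d$, is known, and $\theta^*$ is not. At the end of the round a job arrives with probability $\lambda\in(0,1)$, independently of the past. We write $A(t)$ for the arrival indicator and $X_t$ for the context.

The oracle always serves a job-server pair of largest $p(x,k)$ in its own queue, with ties between jobs broken by arrival time. Its queue length is $Q^*(t)$, and the regret is $R_t=\E[Q(t)-Q^*(t)]$.

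\subsection{Assumptions and Notation}

\begin{assumption}\label{ass:bounded}
We have $\norm{\phi(x,k)}\le1$ for all $(x,k)$, and $\norm{\theta^*}\le S$ for a known $S>0$. Contexts are drawn independently from an unknown distribution $\calD$, independently of the arrival indicators and of the past.
\end{assumption}

If a job is always sent to server $k$, the number of attempts it needs is geometric. We call this number its \emph{size}. Its mean, its variance and the failure probability are
\[
 s(x,k)=1+e^{-z(x,k)},\qquad v=s(s-1),\qquad w=1-p=(s-1)/s.
\]
Let $s^*(x)=\min_ks(x,k)$, $v^*=s^*(s^*-1)$, and $\bs=1/\underline p=1+e^S$. Then $s\le\bs$, $w\ge1/\bs$ and $1/\bs\le v\le\bs^2$. The constant in \eqref{eq:wise} is $\kappa=1/\dot\mu(S)$. We write $\E_X$ and $\Pp_X$ for integration over a fresh context $X\sim\calD$.

\begin{assumption}[Capacity slack]\label{ass:slack}
We have $\eps:=1-\lambda\E_X[s^*(X)]>0$.
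\end{assumption}

Our bounds involve
\begin{equation}\label{eq:sigma}
 \sigma^2=\E_X[v^*(X)],\qquad L=\min\{d,\log2K\},\qquad \Gamma=d\bs/(\lambda\eps).
\end{equation}
By $s^*>1$ and Jensen's inequality, every instance satisfies
\begin{equation}\label{eq:feasible}
 0<\eps<1-\lambda,\qquad \sigma^2\ge(1-\eps)(1-\eps-\lambda)/\lambda^2.
\end{equation}

\begin{remark}[Conventions]
The letter $C$ denotes an absolute constant that may change between occurrences. A statement holds \emph{for large $n$} if it holds for all $n\ge\Gamma^C$. Since $\Gamma\ge2$, every inequality $C\Gamma^C\log^Cn\le n^c$ with an absolute $c>0$ holds for large $n$. We set $b_0=\eps/(16\bs^2)$ and $c_0=b_0\eps/4$.
\end{remark}

\section{Challenges and Main Ideas}\label{sec:ideas}

Section~\ref{sec:previous} explains where the earlier analysis loses powers of $\eps$. Sections~\ref{sec:static} and~\ref{sec:learning} state the two lemmas that replace it.

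\subsection{Charging Errors to Rounds}\label{sec:previous}

\citet{bae2026wise} bound regret by adding up the loss in departure probability over the last $\widetilde{\mathcal O}(\eps^{-2})$ rounds. The job served in a given round is not a fresh sample from $\calD$, because the contents of the queue depend on past decisions. To recover independence, they use arrivals to an empty queue and take a union bound over arrival times. These steps cost a further $\eps^{-5/2}$. We charge errors to arriving jobs, which are fresh samples.

\subsection{Static Rules and the Work Integral}\label{sec:static}

A \emph{static rule} gives each arriving job a server and a \emph{label} $\hs\in[1,\bs]$, as a function of its context and of independent randomness. The job keeps both until it departs. In each round, the waiting job with the smallest label is served, with ties broken by arrival time. The oracle is the static rule that uses a best server and the label $s^*$.

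For one fresh job, let $s$ be its mean size on the assigned server and let $s^*=s^*(X)$. The \emph{loss} of the rule is
\begin{equation}\label{eq:loss}
 \calL=\E\bigl[\max\{1,s/\hs\}\,\bigl(s-s^*+|\hs-s^*|\bigr)\bigr].
\end{equation}
It accounts for errors in both the server and the label.

\begin{lemma}\label{lem:static}
There is a number $N^*\ge0$, depending only on the instance, with the following properties.
\begin{enumerate}
\item[(i)] For $t\ge2$, we have $N^*-c_0^{-2}e^{-c_0(t-2)}\le\E[Q^*(t)]-\lambda\le N^*$.
\item[(ii)] A queue that starts empty and follows a static rule with $\calL\le\eps/2$ satisfies, for all $t$,
\[
 \E[Q(t)]\le\lambda+N^*+12\lambda(1-\lambda)\eps^{-2}\calL.
\]
\end{enumerate}
\end{lemma}

A small error in the labels can reorder many jobs and change their waiting times greatly, so we do not compare waiting times job by job. Since $s\int_s^\infty u^{-2}du=1$, the number of jobs is an integral over $u$ of the work held by jobs of mean size at most $u$. Under a priority rule, the work with label at most $u$ has an explicit stationary mean. A wrong label affects it only for $u$ between $\hs$ and $s^*$, which gives a bound linear in $|\hs-s^*|$.

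\subsection{Learning with a Discounted Design}\label{sec:learning}

SPADE runs in stages. Stage $m$ assigns servers and labels by one static rule, with loss $\calL_m$, and observes the sizes of $n_m=2^m$ jobs.

\begin{lemma}\label{lem:loss}
For large $n_m$, we have $\E[\calL_m]\le C\sigma\sqrt{dL/n_m}$ and $\Pp(\calL_m>\eps/2)\le Cn_m^{-10}$.
\end{lemma}

A standard analysis would lose in three places. We describe the remedy for each, writing $n=n_m$.

\paragraph{The elliptical potential.} Over $n$ steps, the usual potential argument gives total squared width $d\log n$. If the design matrix has memory $M=n^{3/4}$, the total is of order $dn/M+d\log n$, and the logarithm is of lower order. The average squared width is then $\mathcal O(d/M)$. We show that a sample of $n$ jobs divides the squared widths by a factor of order $n/M$.

\paragraph{The confidence radius.} We never eliminate a server. We use a \emph{squared} width as the exploration bonus, which bounds the squared width of each server by its estimated gap plus a small term. The estimation noise then enters additively and only through its second moment, which is $\mathcal O(L)$. The expected error satisfies a contracting recursion across stages.

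\paragraph{The curvature.} We discard the few observations with high leverage. On the rest, the maximum likelihood estimator is nearly linear in the noise. One completed job has Fisher information $w\phi\phi^\top$, and $|\partial s/\partial z|=s-1$. The identity $(s-1)^2/w=v$ explains why $\sigma$ is the only link-dependent quantity in the bound.

\section{Algorithm}\label{sec:algorithm}

SPADE is given in Algorithm~\ref{alg:spade}. The rule of stage $m$ consists of an estimate $\hs_m$ of $s$ and of maps $k_{m,1},\dots,k_{m,n_m}$ from contexts to servers. Ties among servers or indices go to the smallest one. Each stage needs one convex minimization and a number of further operations polynomial in $n_m,d,K$.

\begin{algorithm}[t]
\caption{SPADE (Static Priorities And Discounted Exploration)}\label{alg:spade}
\begin{algorithmic}[1]
\Require $d,K,S,\phi$
\State $\tau_1\gets1$, $\hs_1\equiv2$, $k_{1,1}\equiv k_{1,2}\equiv1$
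\For{stages $m=1,2,\dots$, with $n_m=2^m$}
 \State From round $\tau_m$ on, give each arriving job $x$ an independent uniform index $J\in[n_m]$,
 \Statex \hspace{3em} the server $k=k_{m,J}(x)$, and the label $\hs_m(x,k)$
 \State Mark the first $n_m$ arrivals of the stage as \emph{probes}, and store the next $4n_m$ contexts
 \State In each nonempty round, serve one job on its own server, preferring probes,
 \Statex \hspace{3em} then smaller labels, then earlier arrivals
 \State $\tau_m'\gets$ the first round that starts with these $5n_m$ jobs arrived and all probes departed
 \State Draw $U_m$ uniformly from $[n_m]$ and continue until round $\tau_{m+1}=\tau_m'+U_m$ starts
 \State Compute $\hs_{m+1},\hat w_{m+1}$ from the probes by \eqref{eq:mle}--\eqref{eq:plugin}
 \State Compute $k_{m+1,1},\dots,k_{m+1,n_{m+1}}$ from the stored contexts by \eqref{eq:scale}--\eqref{eq:planner}
\EndFor
\end{algorithmic}
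\end{algorithm}

\paragraph{Estimation from trimmed probes.} Let $n=n_m$ and $M=n^{3/4}$. Let $\phi_i$ and $T_i$ be the feature vector and the size of the $i$th probe of stage $m$. For $I\subseteq[n]$, put $G_I=M^{-1}\Id+\sum_{i\in I}\phi_i\phi_i^\top$. Start with $I=[n]$. While some $i\in I$ has $\norm{\phi_i}^2_{G_I^{-1}}>n^{-1/8}$, delete one such $i$. With the final set $I$ and $G=G_I$, compute
\begin{equation}\label{eq:mle}
 \hat\theta=\arg\min_{\theta\in\R^d}\ \sum_{i\in I}\Bigl[T_i\log\bigl(1+e^{\ip{\phi_i}{\theta}}\bigr)-\ip{\phi_i}{\theta}\Bigr]+\frac{\norm\theta^2}{2M}.
\end{equation}
Let $[\cdot]_S$ denote clipping to $[-S,S]$. With $\phi=\phi(x,k)$, set
\begin{equation}\label{eq:plugin}
 \hs_{m+1}(x,k)=1+e^{-[\ip{\phi}{\hat\theta}]_S},\qquad
 \hat w_{m+1}(x,k)=\mu\bigl(-[\ip{\phi}{\hat\theta}+n^{1/16}\norm\phi_{G^{-1}}]_S\bigr).
\end{equation}
The second quantity is a lower estimate of $w(x,k)$.

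\paragraph{Planning with a discounted design.} To build the maps of stage $m\ge2$, again let $n=n_m$ and $M=n^{3/4}$. Stage $m-1$ stored $2n$ contexts, which we call $X_1',\dots,X_n',\tilde X_1,\dots,\tilde X_n$. The first half sets the scale of the bonus:
\begin{equation}\label{eq:scale}
 \hat v_m=\hs_m(\hs_m-1),\qquad \hat\sigma_m^2=\frac1n\sum_{i=1}^n\min_k\hat v_m(X_i',k),\qquad B=\hat\sigma_mM\sqrt{\frac{L}{dn}}.
\end{equation}
Put $\psi(x,k)=\sqrt{\hat w_m(x,k)}\,\phi(x,k)$. For $j=1,\dots,n$, define
\begin{equation}\label{eq:planner}
\begin{aligned}
 V_j&=n^{-1}\Id+\sum_{i<j}(1-1/M)^{j-1-i}\psi_i\psi_i^\top,& b_j(x,k)&=\min\{1,\norm{\psi(x,k)}^2_{V_j^{-1}}\},\\
 k_{m,j}(x)&=\arg\min_k\{\hs_m(x,k)-B\,b_j(x,k)\},& \psi_j&=\psi(\tilde X_j,k_{m,j}(\tilde X_j)).
\end{aligned}
\end{equation}
This computation uses stored contexts only and serves no jobs.

\paragraph{Stage boundaries.} Probes have priority so that a stage ends even if its rule overloads the queue. The delay $U_m$ makes a change of rule unlikely just before any given round. It plays the role of the random epoch shift in \citet{bae2026wise}.

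\section{Main Results}

\subsection{Upper Bound}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, under Assumptions~\ref{ass:bounded} and~\ref{ass:slack}, SPADE satisfies
\[
 R_t\le C\,\frac{(1-\lambda)\sigma}{\eps^2}\sqrt{\frac{\lambda dL}{t}}\qquad\text{for every }t\ge\Gamma^C.
\]
\end{theorem}

The algorithm is not given $t,\lambda,\eps,\sigma$ or $\calD$, and the threshold does not depend on $K$.

\begin{proof}[Proof sketch]
Consider the last $\ell=\lceil t^{1/8}\rceil$ rounds. With probability $1-\mathcal O(t^{-5})$, the queue is empty in one of them and the current stage has $n_m\ge\lambda t/28$. With probability $1-\mathcal O(\ell/(\lambda t))$, all jobs arriving in these rounds receive the same rule and the same probe status. On both events, $Q(t)$ equals the length of a queue that starts empty and follows one static rule. Lemmas~\ref{lem:static} and~\ref{lem:loss} then give the bound. Appendix~\ref{app:upper} contains the full proof.
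\end{proof}

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $\lambda\in(0,1)$, and let $\eps,\sigma>0$ satisfy \eqref{eq:feasible}. There is $S_0=S_0(\lambda,\eps,\sigma)$ such that, for all $d,K\ge2$, $S\ge S_0$ and $t\ge\Gamma^C$, there is a finite family $\mathcal V$ of instances with parameters $(d,K,S,\lambda,\eps,\sigma)$ on which every algorithm satisfies
\[
 \max_{\nu\in\mathcal V}R_t(\nu)\ge\frac1C\,\frac{(1-\lambda)\sigma}{\eps^2}\sqrt{\frac{\lambda dL}{t}}.
\]
This holds even if the algorithm knows $t,\lambda,\eps,\sigma$ and $\calD$.
\end{theorem}

We place about $d/L$ independent copies of the hypercube family of \citet{bae2026wise} on separate contexts. With several contexts, the learner may postpone the jobs it knows least about, so a round-by-round comparison no longer suffices. We show that on most contexts every server is slow on posterior average. This forces extra work into the queue, whatever the order of service. The proof is in Appendix~\ref{app:lower}.

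\appendix

\section{Additional Related Work}\label{app:related}

\paragraph{Priority queues with estimates.} The workload recursion and the tagged-job formula used below are discrete-time versions of classical results \citep{harchol2013}. \citet{scully2022} apply the work integral to scheduling with size estimates of bounded multiplicative error. Lemma~\ref{lem:static} is in the same spirit, but it needs only an average error and allows wrong decisions to raise the load. \citet{krishnasamy2018} learn a priority order over finitely many classes. \citet{choi2026} study nonpreemptive CQB with a single server and track a shortest-expected-time rule at rate $\widetilde{\mathcal O}(\sqrt{d/t})$. They also draw sizes at arrival and split the arrivals into independent samples. Their model has no choice of server and so requires no exploration.

\paragraph{Exploration with random contexts.} \citet{ruan2021} and \citet{zanette2021} learn a sampling rule from unlabeled contexts, and we take from the latter the use of a uniform mixture of the planner's maps. Balancing squared uncertainty against estimated gaps, and the resulting induction over epochs, come from \citet{agarwal2014} and \citet{simchi2022}. Linear versions of this balance appear in \citet{foster2020} and \citet{xu2020}. \citet{russac2019} prove a discounted form of the elliptical potential lemma of \citet{abbasi2011} to track a drifting parameter. We use discounting to remove a logarithm in a stationary problem. This relies on i.i.d.\ contexts, since \citet{li2019} show that arbitrary contexts force an extra $\sqrt{\log T}$ in cumulative regret. Their lower bound also splits the coordinates into blocks, as ours does.

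\paragraph{Logistic estimation.} Our local analysis of \eqref{eq:mle} uses self-concordance \citep{bach2010}, which \citet{faury2020} use to move $\kappa$ out of the leading term for logistic bandits. \citet{jun2021} give fixed-design bounds under a small-leverage condition. \citet{bae2026logistic} avoid covariance assumptions by treating high-leverage samples separately. \citet{cohen2015} show that reweighting a few rows of a matrix makes all its leverage scores small.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We prove Lemma~\ref{lem:static} in Appendix~\ref{app:static}, Lemma~\ref{lem:loss} in Appendices~\ref{app:stage} and~\ref{app:loss}, and the theorem in Appendix~\ref{app:final}. Under a static rule or SPADE, a job never changes server. We may therefore draw its size when it arrives and let it depart after that many attempts. This does not change the law of the process.

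\subsection{Proof of Lemma~\ref{lem:static}}\label{app:static}

We first compute the work in a group of jobs that has priority, and then show that no policy holds less of it.

\begin{lemma}\label{lem:lindley}
Let $(\chi,s)\in\{0,1\}\times[1,\bs]$ be random with $\E[\chi s]\le1-\eps/2$. Given $(\chi,s)$, let $T$ be geometric with mean $s$. Let $Y_1,Y_2,\dots$ be independent copies of $Y=\chi T$, and put $W_0=0$ and $W_j=(W_{j-1}+Y_j-1)^+$. Then $W_j$ increases stochastically to a limit $W_\infty$, and
\[
 \E W_\infty=\frac{\E[\chi s(s-1)]}{1-\E[\chi s]},\qquad \E W_\infty-\E W_j\le c_0^{-2}e^{-c_0j}.
\]
\end{lemma}

\begin{proof}
Let $\Sigma_i=\sum_{l\le i}(Y_l-1)$. Unrolling the recursion and reversing time shows that $W_j$ has the law of $\max_{0\le i\le j}\Sigma_i$. By Lemma~\ref{lem:geom}(iii), $\E e^{b_0\Sigma_i}\le e^{-c_0i}$. Hence $W_\infty$ has an exponential moment, and
\[
 \E W_\infty-\E W_j\le\sum_{i>j}\E\Sigma_i^+\le b_0^{-1}\sum_{i>j}e^{-c_0i}\le c_0^{-2}e^{-c_0j}.
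\]
Take $W=W_\infty$ independent of $Y$. Then $W'=(W+Y-1)^+$ has the law of $W$, and $W'(W'+1)=(W+Y)(W+Y-1)$. Taking expectations gives $2(1-\E Y)\E W=\E[Y(Y-1)]=2\E[\chi s(s-1)]$.
\end{proof}

Let $\mathcal X_t^-$ be the multiset of contexts waiting just after the service of round $t-1$. Thus $\E Q(t)=\lambda+\E|\mathcal X_t^-|$ for $t\ge2$.

\begin{lemma}\label{lem:anypolicy}
Fix $t_1<t$, a measurable set $\mathcal I$ of contexts, and a measurable function $\tilde s$ with values in $[1,\bs]$. Consider any policy, with arrivals as in Section~\ref{sec:setting}. Suppose that in rounds $t_1,\dots,t-1$, each attempt on a context $x\in\mathcal I$ succeeds with conditional probability at most $1/\tilde s(x)$ given the observed history. Then
\[
 \E\sum_{x\in\mathcal X_t^-}\tilde s(x)\ind{x\in\mathcal I}\ge\E W_{t-1-t_1},
\]
where $W$ is the recursion of Lemma~\ref{lem:lindley} with $\chi=A(1)\ind{X_1\in\mathcal I}$ and $s=\tilde s(X_1)$.
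\end{lemma}

\begin{proof}
Give each job its own sequence of independent uniform variables on $[0,1]$. Let its $r$th attempt from round $t_1$ on succeed when the $r$th variable is at most the conditional success probability. This reproduces the law of the process.

Consider the jobs that arrive in round $t_1$ or later with context $x\in\mathcal I$. For such a job, let $T$ be the index of its first variable that is at most $1/\tilde s(x)$. Define its residual as $(T-\text{attempts so far})^+$. The total residual increases by $T$ at each such arrival and decreases by at most one per round. After the service of round $t-1$, it is therefore at least $W_{t-1-t_1}$, driven by the arrivals of rounds $t_1,\dots,t-2$.

A job with positive residual is still waiting. The history and the variables used so far determine which residuals are positive, and given this information each positive residual has mean $\tilde s(x)$. Taking expectations proves the claim.
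\end{proof}

Fix a static rule with $\calL\le\eps/2$. With $(s^*,s,\hs)$ as in \eqref{eq:loss} and $v=s(s-1)$, define
\[
 \rho(u)=\lambda\E[s\ind{\hs\le u}],\qquad a(u)=\lambda\E[v\ind{\hs\le u}],\qquad F(u)=\frac{a(u)}{1-\rho(u)}.
\]
Note that $\rho(u)\le1-\eps+\lambda\calL\le1-\eps/2$. Let $\rho^*,a^*,F^*$ be these functions for the oracle, and set
\begin{equation}\label{eq:Nstar}
 N^*=\int_1^\infty F^*(u)\,u^{-2}du.
\end{equation}

\begin{lemma}\label{lem:tagged}
Let $\vartheta=(s-1+F(\hs))/(1-\rho(\hs-))$, where $\rho(u-)$ is the left limit. If the queue starts empty, then for all $t$,
\[
 \E Q(t)-\lambda\le\lambda\E\vartheta=\int_1^\infty F(u)\,u^{-2}du+\lambda\E[\vartheta(1-s/\hs)].
\]
\end{lemma}

\begin{proof}
Consider a job with label $u$, mean size $s$ and size $T$ that arrives in round $i$. Jobs with label at most $u$ have priority over all others. Their remaining work just before this arrival is therefore $W_{i-1}$ of Lemma~\ref{lem:lindley}, where $\chi$ indicates an arrival with label at most $u$, and $\E W_\infty=F(u)$. Let $Y_l'$ be the work with label strictly below $u$ that arrives in round $i+l$. The job departs in round $i+1+\Theta_i$, where
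\[
 \Theta_i=\min\Bigl\{j\ge0:\ W_{i-1}+T-1+\sum_{l=1}^j(Y_l'-1)=0\Bigr\}.
\]
This walk decreases by at most one per step. So $\Theta_i$ is stochastically at most the variable $\Theta_\infty$ obtained by using $W_\infty$ in place of $W_{i-1}$. By Wald's identity, $\E[\Theta_\infty\mid s,\hs]=\vartheta$. Hence
\[
 \E Q(t)=\lambda\sum_{i<t}\Pp(\Theta_i\ge t-i-1)\le\lambda(1+\E\vartheta).
\]
The Stieltjes product rule applied to $a=F(1-\rho)$ gives $dF(u)=(da(u)+F(u)\,d\rho(u))/(1-\rho(u-))$. This means that $F(u)=\lambda\E[s\vartheta\ind{\hs\le u}]$. Integrating against $u^{-2}du$ gives $\int_1^\infty F(u)u^{-2}du=\lambda\E[\vartheta s/\hs]$, which is the stated equality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:static}]
For part (i), the upper bound is Lemma~\ref{lem:tagged} with $\hs=s=s^*$. For the lower bound, write
\[
 |\mathcal X_t^-|=\int_1^\infty u^{-2}\sum_{x\in\mathcal X_t^-}s^*(x)\ind{s^*(x)\le u}\,du,
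\]
and apply Lemmas~\ref{lem:anypolicy} and~\ref{lem:lindley} with $t_1=1$, $\tilde s=s^*$ and $\mathcal I=\{s^*\le u\}$.

For part (ii), we have $1-\rho\ge\eps/2$, $1-\rho^*\ge\eps$, and
\[
 F-F^*=\frac{a-a^*}{1-\rho}+\frac{a^*(\rho-\rho^*)}{(1-\rho)(1-\rho^*)}.
\]
Lemma~\ref{lem:tagged} therefore gives
\[
 \E Q(t)-\lambda-N^*\le\frac2\eps\underbrace{\int_1^\infty\frac{(a-a^*)^+}{u^2}du}_{I_1}
 +\frac2{\eps^2}\underbrace{\int_1^\infty\frac{a^*(\rho-\rho^*)^+}{u^2}du}_{I_2}
 +\underbrace{\lambda\E\Bigl[\frac{\vartheta}{\hs}(\hs-s)^+\Bigr]}_{I_3}.
\]

For $I_1$, we use $(a-a^*)^+(u)\le\lambda\E[(v-v^*)\ind{\hs\le u}+v^*\ind{\hs\le u<s^*}]$. Since $v-v^*\le2s(s-s^*)$ and $v^*/s^*\le s$,
\[
 I_1\le\lambda\E\Bigl[\frac{v-v^*}{\hs}+\frac{v^*(s^*-\hs)^+}{\hs s^*}\Bigr]\le2\lambda\calL.
\]

For $I_2$, we use $(\rho-\rho^*)^+(u)\le\lambda\E[s-s^*]+\lambda\E[s^*\ind{\hs\le u<s^*}]$. Both $\int_1^\infty a^*(u)u^{-2}du$ and $a^*(u)/u$ are at most $\lambda\E[s^*-1]\le1-\lambda$. Hence
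\[
 I_2\le(1-\lambda)\lambda\,\E\bigl[s-s^*+s^*\log^+(s^*/\hs)\bigr]\le(1-\lambda)\lambda\calL,
\]
where the last step uses $s^*\log^+(s^*/\hs)\le(s/\hs)(s^*-\hs)^+$.

For $I_3$, observe that
\[
 \frac{a(u)}u\le\lambda\E\Bigl[(s-1)\frac s{\hs}\Bigr]\le\lambda\E[s-1]+\lambda\E\Bigl[\frac s{\hs}(s-\hs)^+\Bigr]\le1-\eps-\lambda+2\lambda\calL\le1-\lambda.
\]
On $\{\hs>s\}$ this gives $\vartheta/\hs\le2/\eps+4(1-\lambda)/\eps^2$. Since $\eps\le1-\lambda$ and $(\hs-s)^+\le|\hs-s^*|$, we get $I_3\le6(1-\lambda)\eps^{-2}\lambda\calL$. The three contributions add up to at most $(4+2+6)(1-\lambda)\eps^{-2}\lambda\calL$.
\end{proof}

\subsection{Analysis of One Stage}\label{app:stage}

Every stage ends almost surely, and it starts at a stopping time. Given the data of earlier stages, the probes of a stage are therefore i.i.d., and its stored contexts are i.i.d.\ and independent of the probes.

Fix $m\ge2$. Write $n=n_m$, $M=n^{3/4}$ and $k_j=k_{m,j}$, and define
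\[
 \hat\Delta(x,k)=\hs_m(x,k)-\min_{k'}\hs_m(x,k'),\qquad \bar b=\frac1n\sum_{j=1}^nb_j,\qquad g_m(x)=\frac1n\sum_{j=1}^nb_j(x,k_j(x)).
\]
Let $\psi_i'$ be the value of $\psi$ at the context and server of the $i$th probe of stage $m$. With $I$ the set left after trimming, put $\hat H=M^{-1}\Id+\sum_{i\in I}\psi_i'\psi_i'^\top$.

\begin{lemma}\label{lem:design}
For all $x$ and $k$,
\begin{equation}\label{eq:tradeoff}
 B\bar b(x,k)\le Bg_m(x)+\hat\Delta(x,k),\qquad \frac1n\sum_{j=1}^n\hat\Delta(x,k_j(x))\le Bg_m(x).
\end{equation}
For large $n$, each of the following holds with probability at least $1-n^{-10}$.
\begin{enumerate}
\item[(i)] $\E_Xg_m(X)\le9d/M$.
\item[(ii)] Every $(x,k)$ with $\bar b(x,k)\le1/4$ satisfies $\norm{\psi(x,k)}^2_{\hat H^{-1}}\le32(M/n)\,\bar b(x,k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the definition of $k_j$,
\[
 Bb_j(x,k)-\hat\Delta(x,k)\le Bb_j(x,k_j(x))-\hat\Delta(x,k_j(x)).
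\]
Average over $j$. Dropping the last term gives the first inequality in \eqref{eq:tradeoff}, and choosing $k$ with $\hat\Delta(x,k)=0$ gives the second.

From now on, condition on $\hs_m,\hat w_m$ and $B$. By convexity, every random variable $Y\in[0,1]$ satisfies
\begin{equation}\label{eq:bounded}
 \E e^{-Y}\le e^{-\E Y/2},\qquad \E e^{Y/3}\le e^{\E Y/2}.
\end{equation}

For part (i), let $\beta_j=b_j(\tilde X_j,k_j(\tilde X_j))$, and define $V_{n+1}$ as in \eqref{eq:planner}. Since $V_{j+1}\succeq(1-1/M)(V_j+\psi_j\psi_j^\top)$,
\[
 \log\det V_{j+1}-\log\det V_j\ge d\log(1-1/M)+\log\bigl(1+\norm{\psi_j}^2_{V_j^{-1}}\bigr)\ge-2d/M+\beta_j/2.
\]
We have $V_1=n^{-1}\Id$ and $V_{n+1}\preceq(n^{-1}+n)\Id$, so $\sum_j\beta_j\le4dn/M+2d\log(1+n^2)$. The functions $b_j$ and $k_j$ depend only on $\tilde X_1,\dots,\tilde X_{j-1}$. Applying \eqref{eq:bounded} conditionally at each step gives $\E\exp(\frac n2\E_Xg_m-\sum_j\beta_j)\le1$. By Markov's inequality, with probability at least $1-n^{-10}$,
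\[
 n\E_Xg_m\le8dn/M+4d\log(1+n^2)+20\log n\le9dn/M.
\]

We prove part (ii) in four steps.

\emph{Step 1: few probes are deleted.} Deleting $i$ multiplies $\det G_I$ by $1-\norm{\phi_i}^2_{G_I^{-1}}\le\exp(-n^{-1/8})$. Throughout, $M^{-1}\Id\preceq G_I\preceq(M^{-1}+n)\Id$. Hence $n-|I|\le dn^{1/8}\log(1+n^2)$.

\emph{Step 2: comparing the probes with the planner.} Let $\Lambda=2+\log n$ and $f_y(\psi)=\min\{1,\ip y\psi^2/\Lambda\}$. Fix $y\in\R^d$ and put $\bar f_j=\E_Xf_y(\psi(X,k_j(X)))$. Given the planner's output, the $n$ variables $f_y(\psi_i')$ are independent with mean $n^{-1}\sum_j\bar f_j$. The two inequalities in \eqref{eq:bounded} give
\[
 \E\exp\Bigl(\frac13\sum_jf_y(\psi_j)-\sum_if_y(\psi_i')\Bigr)\le\E\exp\Bigl(\sum_j\Bigl[\frac13f_y(\psi_j)-\frac12\bar f_j\Bigr]\Bigr)\le1.
\]
The ball $\norm y^2\le n$ has a $(1/n)$-net of size at most $(3n^{3/2})^d$, and $f_y(\psi)$ is $2$-Lipschitz in $y$ when $\norm\psi\le1$. By a union bound, with probability at least $1-n^{-10}$,
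\begin{equation}\label{eq:net}
 \sum_{i=1}^nf_y(\psi_i')\ge\frac13\sum_{j=1}^nf_y(\psi_j)-Cd\log n\qquad\text{whenever }\norm y^2\le n.
\end{equation}
Assume this event.

\emph{Step 3: if $y^\top V_jy\ge1$ for at least $n/2$ indices $j$, then $y^\top\hat Hy\ge n/(16M)$.} If $\norm y^2\ge n/4$, this follows from $\hat H\succeq M^{-1}\Id$. Suppose that $\norm y^2<n/4$. For $0\le r\le n$,
\[
 \sum_{l\ge0}\min\{1,(1-1/M)^lr\}\le M\min\{r,\Lambda\}.
\]
The bound $Mr$ is the geometric series. For the bound $M\Lambda$, the first $\lceil M\log n\rceil$ terms are at most one each, and the rest sum to at most $M$. Since $\min\{1,\cdot\}$ is subadditive,
\[
 \frac n2\le\sum_{j=1}^n\min\{1,y^\top V_jy\}\le\norm y^2+M\Lambda\sum_{j=1}^nf_y(\psi_j).
\]
So $\sum_jf_y(\psi_j)\ge n/(4M\Lambda)$. By Step 1 and \eqref{eq:net},
\[
 y^\top\hat Hy\ge\Lambda\sum_{i\in I}f_y(\psi_i')\ge\frac n{12M}-Cdn^{1/8}\log^2n\ge\frac n{16M}
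\]
for large $n$, because $n/M=n^{1/4}$.

\emph{Step 4: conclusion.} Let $\psi=\psi(x,k)\ne0$ and $\bar b=\bar b(x,k)\le1/4$. At least $n/2$ indices have $b_j(x,k)\le2\bar b<1$, and for these $\norm\psi^2_{V_j^{-1}}\le2\bar b$. Take $y=\sqrt{2\bar b}\,\hat H^{-1}\psi/\norm\psi^2_{\hat H^{-1}}$. For each such index, Cauchy--Schwarz gives $2\bar b=\ip y\psi^2\le2\bar b\,y^\top V_jy$. Step 3 now yields $2\bar b/\norm\psi^2_{\hat H^{-1}}=y^\top\hat Hy\ge n/(16M)$.
\end{proof}

Next we analyze the estimator. Let $p_i$ and $w_i$ be the success and failure probabilities of probe $i$. Define
\[
 H=M^{-1}\Id+\sum_{i\in I}w_i\phi_i\phi_i^\top,\qquad r_n=12d\sqrt{\log n}.
\]
Then $H\succeq G/\bs$.

\begin{lemma}\label{lem:mle}
For large $n$, there are an event $\mathcal B$ of probability at least $1-n^{-10}$ and random variables $Z(x)$ such that $\E[Z(x)^2\mathbf 1_{\mathcal B}]\le CL$ for each $x$, and on $\mathcal B$, for all $(x,k)$,
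\[
 |\ip{\phi(x,k)}{\hat\theta-\theta^*}|\le Z(x)\norm{\phi(x,k)}_{H^{-1}},\qquad Z(x)\le1+r_n.
\]
\end{lemma}

\begin{proof}
Condition on the feature vectors of the probes. They determine $I$, and the variables $\xi_i=p_iT_i-1$ are independent with mean $0$ and variance $w_i$. For $i\in I$, put $h_i=H^{-1/2}\phi_i$. Trimming gives $\norm{h_i}\le\alpha:=\sqrt{\bs}\,n^{-1/16}$, and we have $\sum_{i\in I}w_ih_ih_i^\top\preceq\Id$. If $|c_i|\le\alpha$ and $\sum_{i\in I}w_ic_i^2\le1$, then Lemma~\ref{lem:geom}(i) and a Chernoff bound with parameter $r/6$ give
\begin{equation}\label{eq:chernoff}
 \Pp\Bigl(\Bigl|\sum_{i\in I}c_i\xi_i\Bigr|>r\Bigr)\le2e^{-r^2/12}\qquad\text{for }0\le r\le3/(2\alpha).
\end{equation}
For large $n$, this range contains $[0,r_n]$.

Let $\zeta=\sum_{i\in I}\xi_ih_i$ and $\Xi=\sum_{i\in I}\xi_iw_ih_ih_i^\top$. Inequality \eqref{eq:chernoff} applies to each entry of $\zeta$ and of $\Xi/\alpha$. Taking $r=12\sqrt{\log n}$ shows that
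\[
 \mathcal B=\{\norm\zeta\le r_n,\ \norm\Xi\le\alpha r_n\}
\]
has probability at least $1-2(d+d^2)n^{-12}\ge1-n^{-10}$.

Work on $\mathcal B$, and let $f(y)$ be the convex objective in \eqref{eq:mle} at $\theta=\theta^*+H^{-1/2}y$. Then
\[
 \nabla f(0)=\zeta+M^{-1}H^{-1/2}\theta^*,\qquad \nabla^2f(0)=\Id+\Xi,
\]
and so $\norm{\nabla f(0)-\zeta}\le S/\sqrt M\le1/2$. The function $\log\dot\mu$ is $1$-Lipschitz. On the ball $\norm y\le8r_n$, the Hessian therefore lies between $e^{-8\alpha r_n}(\Id+\Xi)$ and $e^{8\alpha r_n}(\Id+\Xi)$. For large $n$ this gives
\[
 \norm{\nabla^2f(y)-\Id}\le C\alpha r_n\le1/(16r_n).
\]
On the boundary of the ball, $f(y)-f(0)\ge-8r_n(r_n+1/2)+(8r_n)^2/4>0$. Hence the minimizer $\hat y=H^{1/2}(\hat\theta-\theta^*)$ lies inside the ball. From $0=\nabla f(0)+\int_0^1\nabla^2f(u\hat y)\hat y\,du$ we obtain $\norm{\hat y+\zeta}\le1/2+1/2=1$.

Let $y_{x,k}$ be the unit vector in the direction of $H^{-1/2}\phi(x,k)$, or zero if $\phi(x,k)=0$. The claims on $\mathcal B$ hold with $Z(x)=1+\max_k|\ip{y_{x,k}}\zeta|$. Finally, $\E[(Z(x)-1)^2\mathbf 1_{\mathcal B}]$ is at most $\E\norm\zeta^2\le d$. By \eqref{eq:chernoff}, it is also at most
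\[
 \int_0^{r_n^2}\min\{1,2Ke^{-u/12}\}\,du\le12(1+\log2K).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:loss}}\label{app:loss}

Let $\calE_m$ be the event that, in stage $m$, both parts of Lemma~\ref{lem:design} hold, $\mathcal B$ holds, and
\begin{equation}\label{eq:hoeffding}
 \bigl|\hat\sigma_m^2-\E_X\min_k\hat v_m(X,k)\bigr|\le\sigma^2/8.
\end{equation}
We have $\hat v_m\le\bs^2$ and $\sigma^2\ge1/\bs$. Hoeffding's inequality and the two lemmas give $\Pp(\calE_m^c)\le4n^{-10}$ for large $n=n_m$. Call $x$ \emph{$m$-regular} if $g_m(x)\le1/8$. On $\calE_m$, Markov's inequality gives
\begin{equation}\label{eq:irregular}
 \Pp_X(X\text{ is not $m$-regular})\le72\,dn^{-3/4}.
\end{equation}

\paragraph{Coarse accuracy.} Work on $\calE_m$ with $n$ large. By Lemma~\ref{lem:mle} and $H\succeq G/\bs$, every feature vector satisfies $|\ip\phi{\hat\theta-\theta^*}|\le n^{1/16}\norm\phi_{G^{-1}}$. Therefore
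\begin{equation}\label{eq:pessimism}
 \hat w_{m+1}(x,k)\le w(x,k)\qquad\text{for all }(x,k).
\end{equation}
Let $x$ be $m$-regular. Clipping ensures $\hat\sigma_m^2\ge1/\bs$, so $B\ge8\bs$ for large $n$. Then \eqref{eq:tradeoff} gives $\bar b(x,k)\le1/4$ for every $k$. Since $1/\bs\le\hat w_m\le1$, Lemma~\ref{lem:design}(ii) gives
\[
 \norm{\phi(x,k)}^2_{G^{-1}}\le\bs\,\norm{\psi(x,k)}^2_{\hat H^{-1}}\le8\bs n^{-1/4}.
\]
Both clipped logits in \eqref{eq:plugin} are thus within $\delta_m:=6\sqrt{\bs}\,n^{-1/16}\le1/8$ of $z(x,k)$. Consequently, for $m$-regular $x$ and every $k$,
\begin{equation}\label{eq:coarse}
\begin{gathered}
 \hat w_{m+1}\ge w/2,\qquad \hs_{m+1}\ge s/2,\qquad e^{-1/4}\le\hat v_{m+1}/v\le e^{1/4},\\
 |\hs_{m+1}-s|\le2(s-1)\,|\ip\phi{\hat\theta-\theta^*}|\le2\bs\delta_m.
\end{gathered}
\end{equation}
Combining \eqref{eq:irregular} and \eqref{eq:coarse} for stage $m-1$ with \eqref{eq:hoeffding} shows that, for large $n$,
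\begin{equation}\label{eq:sigmahat}
 \sigma/2\le\hat\sigma_m\le2\sigma\quad\text{and}\quad B\,\E_Xg_m\le18\sigma\sqrt{dL/n}\qquad\text{on }\calE_{m-1}\cap\calE_m.
\end{equation}

\paragraph{Contraction.} Let $\Delta(x,k)=s(x,k)-s^*(x)$ and
\[
 e_m(x)=\max_k\bigl\{|\hs_m(x,k)-s(x,k)|-\Delta(x,k)/2\bigr\}\in[0,\bs].
\]
By definition, $s^*+\Delta/2-e_m\le\hs_m\le s^*+3\Delta/2+e_m$. In particular $|\min_k\hs_m-s^*|\le e_m$, and
\begin{equation}\label{eq:gaps}
 \Delta/2-2e_m\le\hat\Delta\le3\Delta/2+2e_m,\qquad |\hs_m-s^*|\le3\Delta/2+e_m.
\end{equation}

Work on $\calE_{m-1}\cap\calE_m$, and let $x$ be both $(m-1)$-regular and $m$-regular. By \eqref{eq:pessimism} and \eqref{eq:coarse} for stage $m-1$, we have $H\succeq\hat H$ and $\hat w_m(x,k)\ge w(x,k)/2$. Lemma~\ref{lem:design}(ii) then gives $\norm{\phi(x,k)}^2_{H^{-1}}\le64M\bar b/(nw)$. We combine this with \eqref{eq:coarse}, Lemma~\ref{lem:mle}, the identity $(s-1)^2/w=v$, and \eqref{eq:tradeoff}. For every $k$,
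\[
 |\hs_{m+1}-s|^2\le256\,vZ(x)^2\frac Mn\bar b\le\gamma v\,(Bg_m+\hat\Delta),
 \qquad \gamma:=\frac{256Z(x)^2M}{nB}\le\frac{512Z(x)^2}\sigma\sqrt{\frac d{Ln}}.
\]
Since $Z(x)\le1+r_n$, we have $4\gamma\bs\le1/4$ for large $n$. Using $\sqrt{yy'}\le2y+y'/8$, the bound $v\le v^*+2\bs\Delta$, and \eqref{eq:gaps}, we get
\[
 |\hs_{m+1}-s|\le2\gamma v^*+\tfrac14\Delta+\tfrac18Bg_m+\tfrac3{16}\Delta+\tfrac14e_m.
\]
The total coefficient of $\Delta$ is below $1/2$, so
\[
 e_{m+1}(x)\le\tfrac14e_m(x)+\tfrac18Bg_m(x)+\frac{1024\,Z(x)^2v^*(x)}\sigma\sqrt{\frac d{Ln}}.
\]
Let $E_m=\E[\E_Xe_m(X)]$. We integrate the last inequality using \eqref{eq:sigmahat}, $\E[Z(x)^2\mathbf 1_{\mathcal B}]\le CL$ and $\E_Xv^*=\sigma^2$. On the remaining contexts, and outside $\calE_{m-1}\cap\calE_m$, we use $e_{m+1}\le\bs$. For large $n$,
\[
 E_{m+1}\le\tfrac14E_m+C\sigma\sqrt{dL/n}+C\bs dn^{-3/4}\le\tfrac14E_m+C\sigma\sqrt{dL/n}.
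\]
This recursion holds from some index $m_0$ with $n_{m_0}\le\Gamma^C$. Since $\sqrt2/4<1$, unrolling it gives, for large $n_m$,
\begin{equation}\label{eq:Em}
 E_m\le\bs(n_{m_0}/n_m)^2+C\sigma\sqrt{dL/n_m}\le C\sigma\sqrt{dL/n_m}.
\end{equation}

\paragraph{The loss.} By \eqref{eq:gaps}, $\Delta+|\hs_m-s^*|\le5\hat\Delta+11e_m$. On $\calE_{m-1}$, the factor $\max\{1,s/\hs_m\}$ is at most $2$ at $(m-1)$-regular contexts. The integrand in \eqref{eq:loss} never exceeds $2\bs^2$. On $\calE_{m-1}\cap\calE_m$, the second inequality in \eqref{eq:tradeoff}, together with \eqref{eq:irregular} and \eqref{eq:sigmahat}, gives
\[
 \calL_m\le180\sigma\sqrt{dL/n}+22\,\E_Xe_m+C\bs^2dn^{-3/4}.
\]
The complement of this event has probability at most $Cn^{-10}$. Taking expectations and using \eqref{eq:Em} proves the first claim. On the same event, \eqref{eq:irregular} and \eqref{eq:coarse} give $\E_Xe_m\le2\bs\delta_{m-1}+C\bs dn^{-3/4}$. Hence $\calL_m\le\eps/2$ there for large $n$, which proves the second claim.\qed

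\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:final}

Attach to each round $i$ the variables $A(i)$, $X_i$, and two independent uniform variables. The latter determine the index $J$ and the size of an arriving job under any given rule. Let $\calH_i$ be generated by the variables of rounds before $i$ and by all the $U_m$. The stage $m(i)$ containing round $i$ and its rule are $\calH_i$-measurable. Let $Y_i$ be the size of the job arriving in round $i$, or zero if there is none. Put
\[
 \tilde Y_i=Y_i\ind{\calL_{m(i)}\le\eps/2},\qquad \ell=\lceil t^{1/8}\rceil,\qquad j_0=\lceil t^{4/5}\rceil.
\]

\paragraph{A good event.} Let $\mathcal G$ be the event that the following four statements hold.
\begin{enumerate}
\item[(a)] $\calL_m\le\eps/2$ for all $m$ with $n_m\ge\sqrt t$.
\item[(b)] In each stage with $n_m\le t$, the first $5n_m$ arrivals take at most $5n_m/\lambda+t^{3/4}$ rounds, and the total size of the probes exceeds its conditional mean given the rule by at most $t^{3/4}$.
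\item[(c)] $\sum_{i<j_0}Y_i\le t^{5/6}$.
\item[(d)] $\sum_{i=j}^{t-1}(\tilde Y_i-1)<0$ for all $j<t-\ell$, and $\sum_{i=j_0}^{t-1}(\tilde Y_i-1)<-t^{5/6}$.
\end{enumerate}
By Lemma~\ref{lem:loss}, (a) fails with probability at most $Ct^{-5}$. Statement (b) concerns at most $2\log_2t$ sums, each of at most $5t$ conditionally independent mixtures of geometric variables with means at most $\Gamma$. By Lemma~\ref{lem:geom}(ii) with $b=1/(4\Gamma\sqrt t)$, each fails with probability at most $\exp(5/4-t^{1/4}/(4\Gamma))$. The same lemma with $b=1/(4\bs)$, applied conditionally in each round, shows that (c) fails with probability at most $\exp(j_0/2-t^{5/6}/(4\bs))$.

Finally, $\E[\tilde Y_i\mid\calH_i]\le1-\eps/2$. By Lemma~\ref{lem:geom}(iii), (d) fails with probability at most $te^{-c_0\ell}+\exp(b_0t^{5/6}-c_0(t-j_0))$. Thus $\Pp(\mathcal G^c)\le Ct^{-5}$ for large $t$.

\paragraph{On $\mathcal G$, the current stage is large.} Probes have priority, and no probe of an earlier stage remains. So the length of stage $m$ is at most the time for $5n_m$ arrivals, plus the total size of its probes, plus $n_m$. For $n_m\le t$, this is at most $(6/\lambda+\bs)n_m+2t^{3/4}$ by (b). For large $t$, the stages with $n_m<\sqrt t$ therefore end before round $j_0$. By (a), it follows that $\tilde Y_i=Y_i$ for all $i\ge j_0$.

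For $\sqrt t\le n_m\le t$, (a) bounds the mean size by $1/\lambda$, and so the stage lasts at most $7n_m/\lambda+2t^{3/4}$ rounds. Summing gives $\tau_{m+1}\le14n_m/\lambda+t/4$ whenever $n_m\le t$. The stage $\hat m=m(t-\ell)$ has $\tau_{\hat m+1}>3t/4$. Hence $n_{\hat m}\ge\lambda t/28$.

\paragraph{On $\mathcal G$, the queue empties in $[t-\ell,t]$.} Suppose not, and let $j<t-\ell$ be the last round before $t$ with $Q(j)=0$. Each of the rounds $j+1,\dots,t$ uses one attempt on a job that arrived in rounds $j,\dots,t-1$. Hence $\sum_{i=j}^{t-1}(Y_i-1)\ge0$. If $j\ge j_0$, this contradicts the first part of (d). If $j<j_0$, then together with (c) it contradicts the second part. In particular, $Q(t)\le\ell$ on $\mathcal G$.

\paragraph{Boundaries.} Call $\tau_m$ and the arrival round of the last probe the two \emph{boundaries} of stage $m$. We have $\tau_m=\tau_{m-1}'+U_{m-1}$, where $U_{m-1}$ is uniform on $[n_m/2]$ and independent of $\tau'_{m-1}$. The distance between the two boundaries is independent of $\tau_m$. Each boundary therefore lies in $[t-\ell,t]$ with probability at most $2(\ell+1)/n_m$. Let $\mathcal N$ be the event that some stage with $n_m\ge\lambda t/28$ has a boundary in this interval. Then $\Pp(\mathcal N)\le C\ell/(\lambda t)$.

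\paragraph{Comparison with a static rule.} Let $\tilde Q$ be a queue that is empty at the start of round $t-\ell$, uses the same round variables, and follows the static rule of stage $\hat m$. On $\mathcal G\setminus\mathcal N$, the jobs arriving in rounds $t-\ell,\dots,t-1$ have the same labels and sizes in both queues. Moreover, either all of them or none of them are probes. Both queues serve whenever they are nonempty, so the remaining work of $\tilde Q$ never exceeds that of $Q$ in this interval. When $Q$ empties, so does $\tilde Q$, and from then on they make the same decisions. Thus $Q(t)=\tilde Q(t)$ on $\mathcal G\setminus\mathcal N$, and in general
\[
 Q(t)\le\tilde Q(t)\ind{n_{\hat m}\ge\lambda t/28,\ \calL_{\hat m}\le\eps/2}+\ell\,\mathbf 1_{\mathcal N}+t\,\mathbf 1_{\mathcal G^c}.
\]
The first indicator is $\calH_{t-\ell}$-measurable. We apply Lemma~\ref{lem:static}(ii) conditionally on $\calH_{t-\ell}$, bound $\calL_{\hat m}$ by the sum over all possible stages, and subtract the lower bound in Lemma~\ref{lem:static}(i). This gives
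\[
 R_t\le\frac{12\lambda(1-\lambda)}{\eps^2}\sum_{m:\,n_m\ge\lambda t/28}\E\calL_m+\frac{C\ell^2}{\lambda t}+Ct^{-4}+c_0^{-2}e^{-c_0(t-2)}.
\]
By Lemma~\ref{lem:loss}, the sum is at most $C\sigma\sqrt{dL/(\lambda t)}$, which yields the stated rate. For large $t$, the other terms total at most $Ct^{-3/4}/\lambda$. The stated rate is at least $(2\Gamma t)^{-1/2}$, so it absorbs them.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Service times.} We use a fast and a slow job type to realize the prescribed $\eps$ and $\sigma$. Let $\bar y=(1-\eps-\lambda)/\lambda>0$. For $q\in(0,1]$, put
\[
 y_0=\frac{\bar y}8,\qquad y_1=y_0+\frac{7\bar y}{8q},\qquad s_i=1+y_i,\qquad v_i=s_iy_i,\qquad z_i=-\log y_i\qquad(i=0,1).
\]
A job will have $s^*=s_1$ with probability $q$, and $s^*=s_0$ otherwise. Then $\E s^*=1+\bar y$, so the slack is $\eps$, and
\[
 \E v^*=\bar y(1+\bar y)+(7\bar y/8)^2(1/q-1).
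\]
By \eqref{eq:feasible}, we can choose $q$ so that $\E v^*=\sigma^2$. Since $qy_1\ge7\bar y/8=7y_0$, we have $qv_1\ge7v_0$, and hence
\begin{equation}\label{eq:slow}
 \lambda qy_1\ge\tfrac78(1-\eps-\lambda),\qquad \tfrac78\sigma^2\le qv_1\le\sigma^2.
\end{equation}
Set $S_1=2(|z_0|+|z_1|+1)$ and $S_0=S_1+1$. For $S\ge S_0$, we have $w_1:=y_1/s_1\ge1/\bs$ and $q\ge y_0/y_1\ge\bs^{-2}$.

\paragraph{Instances.} Let $d_0=\min\{d-1,\lfloor\log_2K\rfloor\}$ and $d_1=\lfloor(d-1)/d_0\rfloor$. Then $d_0\ge L/2$ and $d_0d_1\ge d/4$. Define
\[
 \eta=\frac{d_0}8\sqrt{\frac{d_1}{q\lambda w_1t}},\qquad \delta=\frac{y_1\eta}{16},\qquad s_2=s_1+\delta,\qquad \ell=\lceil t^{1/8}\rceil.
\]
We have $\eta\le\Gamma^2t^{-1/2}$. For large $t$, it follows that $e^{\eta\ell}\le2$, $s_2\le\min\{2s_1,\bs\}$ and $\delta\le\eps/2$.

There is a fast context $x_0$ of probability $1-q$, and there are slow contexts $x_1,\dots,x_{d_1}$ of probability $q/d_1$ each. Give each server $k$ a vector $u^k\in\{-1,1\}^{d_0}$ so that every such vector is used. Instances are indexed by $\nu=(\nu_1,\dots,\nu_{d_1})$ with $\nu_j\in\{-1,1\}^{d_0}$. For orthonormal vectors $e_0$ and $e_{j,a}$ in $\R^d$, set
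\begin{gather*}
 \phi(x_0,k)=\frac{z_0}{S_1}e_0,\qquad
 \phi(x_j,k)=\frac{z_1-\eta/2}{S_1}e_0+\frac1{2\sqrt{d_0}}\sum_{a=1}^{d_0}u^k_ae_{j,a},\\
 \theta^\nu=S_1e_0+\frac\eta{\sqrt{d_0}}\sum_{j=1}^{d_1}\sum_{a=1}^{d_0}\nu_{j,a}e_{j,a}.
\end{gather*}
Then $\norm\phi\le1$, and $\norm{\theta^\nu}\le S_1+\eta\sqrt{d_1}\le S$ for large $t$. Let $h(u,u')$ be the fraction of coordinates in which $u$ and $u'$ differ. The logits are
\[
 z(x_0,k)=z_0,\qquad z(x_j,k)=z_1-\eta\,h(u^k,\nu_j).
\]
Every instance therefore has the prescribed parameters. We draw $\nu$ uniformly and bound the average regret from below.

\paragraph{Most slow contexts remain hard.} Let $\calH$ be the history before round $t-\ell$, including the algorithm's randomness. Compare two instances that differ only in $\nu_{j,a}$. Only attempts on $x_j$ distinguish them, and their logits on these attempts differ by $\eta/d_0$. The relative entropy between Bernoulli laws with logits $z$ and $z'$ is $\int_z^{z'}(\mu(y)-\mu(z))\,dy$. On $[z_1-\eta,z_1]$ we have $\dot\mu\le e^\eta w_1/s_1$, so each attempt contributes at most $e^\eta w_1\eta^2/(2s_1d_0^2)$.

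Each attempt on $x_j$ succeeds with probability at least $e^{-\eta}/s_1$, and successes cannot outnumber arrivals. The expected number of these attempts is thus at most $e^\eta s_1q\lambda t/d_1$. By the chain rule, the relative entropy between the two laws of $\calH$ is at most $e^{2\eta}/128\le1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$.

Let $\bar\nu_{j,a}=\E[\nu_{j,a}\mid\calH]$. Then $\E|\bar\nu_{j,a}|$ equals the total variation distance between the laws of $\calH$ given $\nu_{j,a}=1$ and given $\nu_{j,a}=-1$. By convexity, it is at most $1/8$. Call $x_j$ \emph{hard} if $d_0^{-1}\sum_a|\bar\nu_{j,a}|\le1/2$, and let $f$ be the fraction of slow contexts that are hard. Markov's inequality gives $\E f\ge3/4$.

\paragraph{Hard contexts are served slowly.} If $x_j$ is hard, then every sign vector $u$ satisfies
\[
 \E[h(u,\nu_j)\mid\calH]=\frac1{2d_0}\sum_a(1-u_a\bar\nu_{j,a})\ge\frac14.
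\]
One service outcome changes the likelihood ratio of any two instances by a factor of at most $e^\eta$. During rounds $t-\ell,\dots,t-1$, the posterior probability of each instance is therefore at least $e^{-\eta\ell}\ge1/2$ times its value given $\calH$. So the posterior mean of $h(u,\nu_j)$ stays at least $1/8$ for every $u$.

For $0\le y\le\eta$, we have $\mu(z_1-y)\le(1-w_1y/2)/s_1$. Given the observed history, every attempt on a hard context in these rounds thus succeeds with probability at most
\[
 \frac{1-w_1\eta/16}{s_1}\le\frac1{s_1+\delta}=\frac1{s_2}.
\]

\paragraph{From slow service to queue length.} Condition on $\calH$. Let $\tilde s$ equal $s_0$ on the fast context, $s_2$ on hard contexts, and $s_1$ on the other slow contexts. Every context satisfies
\[
 1\ge\frac{\tilde s(x)}{s_2}+\Bigl(\frac1{s_0}-\frac1{s_1}\Bigr)\tilde s(x)\ind{x=x_0}.
\]
We sum this over $\mathcal X_t^-$ and apply Lemmas~\ref{lem:anypolicy} and~\ref{lem:lindley} with $t_1=t-\ell$, once to all contexts and once to $\{x_0\}$. The lemmas apply because arrivals are independent of $\nu$ and the total load is $1-\eps+\lambda qf\delta\le1-\eps/2$. Using $s_2(s_2-1)-v_1=\delta(s_2+y_1)$, we obtain
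\[
 \E[Q(t)\mid\calH]\ge\lambda+\frac{\Phi}{\eps-\lambda qf\delta}+\Bigl(\frac1{s_0}-\frac1{s_1}\Bigr)F^*(s_0)-2c_0^{-2}e^{-c_0(\ell-1)},
\]
where $\Phi=\lambda(\sigma^2+qf\delta(s_2+y_1))/s_2$. For the oracle, Lemma~\ref{lem:static}(i) and \eqref{eq:Nstar} give, in every instance,
\[
 \E Q^*(t)\le\lambda+\frac{\Phi^*}\eps+\Bigl(\frac1{s_0}-\frac1{s_1}\Bigr)F^*(s_0),\qquad \Phi^*=\frac{\lambda\sigma^2}{s_1}.
\]
Since $1/(\eps-y)\ge1/\eps+y/\eps^2$ for $0\le y<\eps$, the average regret is at least
\[
 \frac{\E\Phi-\Phi^*}\eps+\frac{\lambda q\delta\,\E[f\Phi]}{\eps^2}-2c_0^{-2}e^{-c_0(\ell-1)}.
\]
By \eqref{eq:slow}, $\Phi^*\le\frac87\lambda qy_1$ and $\Phi\ge\lambda qy_1/2\ge\frac7{16}(1-\eps-\lambda)$. Together with $\E f\ge3/4$ and $y_1\le s_2$, this yields
\begin{align*}
 \E\Phi-\Phi^*&=\frac\delta{s_2}\bigl(\lambda q(s_2+y_1)\E f-\Phi^*\bigr)\ge\frac{\lambda q\delta}{s_2}\Bigl(\frac34s_2-\frac{11}{28}y_1\Bigr)\ge\frac{\lambda q\delta}4,\\
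 \E[f\Phi]&\ge\frac{1-\eps-\lambda}4.
\end{align*}
The average regret is therefore at least $\lambda q\delta(1-\lambda)/(4\eps^2)-2c_0^{-2}e^{-c_0(\ell-1)}$. Finally, $y_1^2/w_1=v_1$ and $d_0^2d_1\ge dL/8$ give
\[
 \lambda q\delta=\frac1{128}\sqrt{\frac{\lambda qv_1d_0^2d_1}t}\ge\frac\sigma{400}\sqrt{\frac{\lambda dL}t}.
\]
For large $t$, the exponential term is at most half of the main term. The maximum over $\nu$ is at least the average, which proves the theorem.\qed

\section{Auxiliary Lemma}

\begin{lemma}\label{lem:geom}
\leavevmode
\begin{enumerate}
\item[(i)] If $T$ is geometric on $\{1,2,\dots\}$ with mean $s$, then $\log\E e^{b(T-s)}\le3b^2s(s-1)$ for $|b|\le1/(4s)$.
\item[(ii)] Let $Y$ be a mixture of the constant $0$ and geometric variables with means at most $h$. Then $\log\E e^{bY}\le b\E Y+4b^2h^2$ for $0\le b\le1/(4h)$.
\item[(iii)] If, in (ii), $h=\bs$ and $\E Y\le1-\eps/2$, then $\E e^{b_0(Y-1)}\le e^{-c_0}$.
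\end{enumerate}
\end{lemma}

\begin{proof}
Let $p=1/s$ and $w=1-p$. The second derivative of $\log\E e^{bT}$ is $we^b/(1-we^b)^2$. For $|b|\le p/4$, we have $e^b\le1+p/2$ and $1-we^b\ge p/2$. The second derivative is then at most $6w/p^2=6s(s-1)$, and Taylor's theorem gives (i).

For (ii), apply (i) to each component of the mixture, and then apply Hoeffding's lemma to the component mean, which lies in $[0,h]$. This gives the bound $b\E Y+(3+1/8)b^2h^2$. Part (iii) follows from (ii), because $-b_0\eps/2+4b_0^2\bs^2=-c_0$.
\end{proof}

\end{document}
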